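# From Water-Filling to Atoms: Optimal Noise for Noise-Contrastive Estimation at Every Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Which noise should a contrastive estimator be trained against? For noise-contrastive estimation (NCE) of a general parametric model, the asymptotically optimal noise distribution has been derived in two limiting regimes and conjectured in a third. We determine it at every noise-to-data ratio. The method comes from recent work on diffusion training schedules: the asymptotic error depends on the noise only through finitely many moments, and these range over a compact convex set. Our first result is a water-filling law. Every optimal noise density is the data density times a thresholded square root of a quadratic in the Fisher score. For unnormalized models the optimum is unique and is found by a finite-dimensional concave maximization. Our second result is that, under a fixed total budget, the optimal share of noise samples never exceeds one half. Our third result describes the all-data limit and disproves both conjectures of Chehab, Gramfort and Hyvärinen (2022). For a Gaussian mean the optimal noise concentrates at $2$ or $-2$, rather than at $\pm\sqrt2$. For a Gaussian variance it concentrates at $0$, rather than at $\pm\sqrt5$.

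## 1 Introduction

NCE fits a statistical model by training a classifier to separate data from artificial noise (Gutmann and Hyvärinen, 2010, 2012). It is a standard tool for models with an intractable normalizing constant. Its accuracy depends on the noise distribution and on the number $\nu$ of noise samples per data sample, and the question of how to choose them is as old as the method. Chehab et al. (2022, 2023) found the optimal noise when $\nu\to\infty$ and when the noise is an infinitesimal perturbation of the data distribution. They stated conjectures for $\nu\to0$ and studied finite $\nu$ numerically.

We solve the problem at finite $\nu$ using an idea that Ambrogioni et al. (2026) developed for allocating noise levels in diffusion training. They write the asymptotic error as a sandwich covariance and observe that it factors through a finite-dimensional affine image of the sampling measure. Convex geometry then gives an atomic optimizer.

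In NCE the relevant moments are not affine in the noise distribution. They are affine in the class probability of the Bayes classifier, and in that variable the sample budget becomes a strictly convex constraint. This curvature replaces atoms by a density. The atoms return as $\nu\to0$.

### 1.1 Contributions

Write $p$ for the data density and $g$ for the Fisher score.

**Finite ratio: water-filling.** For every $\nu>0$ and any number of parameters, an optimal noise exists, and every optimal noise has the form

$$q^*(x)=\frac{p(x)}{\nu}\left(\frac{\sqrt{\Psi(x)_+}}{\lambda}-1\right)_+,$$

where $\Psi$ is a quadratic polynomial in $g(x)$. Theorem 6.1 identifies all optimizers through a finite-dimensional min–max problem. For unnormalized models only a concave maximization remains.

**Fixed budget: at most half noise.** When the noise and the ratio are optimized together, $\nu^*\le1$, with equality only if the optimal noise is the data distribution. For the energy parameters of an unnormalized model, $\nu^*=(1+\chi^2(Q^*\|P))^{-1/2}$ (Theorem 6.4).

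**All-data limit: atoms.** For bounded scores the problem converges to a moment problem to which Carathéodory's theorem applies (Theorem 7.1). For a normalized one-parameter model whose score has density $f$, we find the sharp asymptotic error. The optimal noise concentrates where the score maximizes $t^4f(t)$ (Theorem 7.2). Both theorems contradict the conjectured limit.

## 2 Related Work

Gutmann and Hyvärinen (2012) derived the asymptotic covariance of NCE and showed that using the data distribution as noise costs a factor $1+1/\nu$ over maximum likelihood. Pihlaja et al. (2010) extended NCE to a family of losses and found the optimal noise for its importance-sampling member. Uehara et al. (2018) proved that, for unnormalized models and fixed noise, the logistic loss is the best in that family. Other work shows how a poor noise harms optimization (Liu et al., 2022) and statistical efficiency (Lee et al., 2023). In the neighboring problem of subsampling negatives, Wang et al. (2021) optimize the sampling probabilities of an inverse-probability-weighted estimator.

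Several of our tools are classical. Moment sets, Carathéodory reductions and duality for trace criteria belong to optimal experimental design (Elfving, 1952; Pukelsheim, 1993). The parabolic profile in Section 7.2 solves the extremal problem of Hodges and Lehmann (1956) and Epanechnikov (1969).

The closest work is that of Chehab et al. (2022, 2023), whose objective we adopt. In their two limiting regimes they obtain $q\propto p\,\|F^{-1}g\|$, with $F$ the Fisher information. They also solve the case in which only the normalizing constant is unknown, and show that $\nu=1$ is best when the noise equals the data distribution. Conjectures 1 and 2 of their 2022 paper concern normalized models as $\nu\to0$. They assert that the optimal noise concentrates on a set where $g$ is constant. For one parameter, this set is predicted to consist of maximizers of $p\,g^2$ under squared error (Conjecture 1) and of $p\,|g|$ under Kullback–Leibler error (Conjecture 2).

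## 3 Noise-contrastive estimation

Let $p_\theta$, $\theta\in\mathbb R^k$, be a possibly unnormalized model, and let the data law $P$ have density $p=p_{\theta^\star}$. Throughout, $\mathbb E$ is expectation under $P$, and $g=\nabla_\theta\log p_\theta|_{\theta^\star}$.

NCE takes $n$ data samples and $\nu n$ samples from a noise law $Q\ll P$ with density $q$. It estimates $\theta$ by logistic regression with logit $\log(p_\theta/\nu q)$. Set

$$u=\frac{\nu q}{p},\qquad w=\frac{u}{1+u},\qquad \beta=1+\frac1\nu .$$

Thus $w(x)$ is the posterior probability that $x$ is noise, and $\mathbb Eu=\nu$. Define

$$H=\mathbb E[w\,gg^\top],\qquad m=\mathbb E[w\,g].$$

Under standard regularity conditions, $\sqrt n(\hat\theta-\theta^\star)$ is asymptotically centered normal with covariance

$$\Sigma=H^{-1}\bigl(H-\beta\,mm^\top\bigr)H^{-1}\tag{1}$$

(Gutmann and Hyvärinen, 2012, Theorem 3). As in the earlier work, (1) defines the design problem, and all our results are statements about this formula.

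## 4 Error weighting and optimal noise distributions

Fix a weighting matrix $W\succeq0$ and put $B=W^{1/2}$. The risk is

$$R(Q,\nu)=\operatorname{Tr}(W\Sigma)=\operatorname{Tr}(WH^{-1})-\beta\,a^\top Wa,\qquad a:=H^{-1}m,\tag{2}$$

with $R=\infty$ when $H$ is singular. We seek $R^*(\nu)=\inf_QR(Q,\nu)$ and all minimizers.

**Assumption A (Model and weighting).** The matrix $F=\mathbb E[gg^\top]$ is finite and positive definite, and one of the following holds.

- **(N)** *Normalized model:* $\mathbb Eg=0$ and $W\succ0$.
- **(U)** *Free normalizing constant:* $e^\top g\equiv1$ for some $e\in\mathbb R^k$, $W\ne0$, and $\ker W\subseteq\mathbb Re$.

This assumption holds throughout. It covers squared error ($W=I$) and Kullback–Leibler error ($W=F/2$). In case (U) it also allows $We=0$, which disregards error in the normalizing constant.

## 5 The moment geometry of the asymptotic error

We use $w$ as the design variable and relax the budget to an inequality:

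$$\mathcal W=\Bigl\{w:\ 0\le w<1,\ \ \mathbb E\tfrac{w}{1-w}\le\nu\Bigr\},\qquad \mathcal K=\{(H,m):w\in\mathcal W\}.$$

We keep the notation $u=w/(1-w)$ and define $R$ on $\mathcal W$ by (2). The map $w\mapsto(H,m)$ is linear, and $R$ factors through it. This is the counterpart of the barycenter map of Ambrogioni et al. (2026).

**Lemma 5.1 (The moment body).**

(a) $\mathcal W$ is convex and weakly compact in $L^2(P)$, and $w\mapsto(H,m)$ is weakly continuous on it. Hence $\mathcal K$ is convex and compact.

(b) For $(H,m)\in\mathcal K$, the lower semicontinuous function

$$A(H):=\sup_{L\in\mathbb R^{k\times k}}\bigl\{2\operatorname{Tr}(BL^\top)-\operatorname{Tr}(LHL^\top)\bigr\}$$

equals $\operatorname{Tr}(WH^{-1})$ if $H\succ0$, and $\infty$ otherwise.

(c) The mean $s=\mathbb Ew$ satisfies $s\le1/\beta$, with equality only for $w\equiv1/\beta$. If $H\succ0$, then $\Sigma\succeq0$ and $R\ge(1-\beta s)A(H)$.

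*Proof.* (a) The function $w/(1-w)$ is convex, so $\mathcal W$ is convex. It is bounded, and closed by Fatou's lemma, hence weakly compact. For uniformly bounded functions, weak convergence in $L^2$ implies convergence against every $L^1$ function, including the entries of $g$ and $gg^\top$.

(b) If $H\succ0$, complete the square at $L=BH^{-1}$. If $H$ is singular, there is a vector $v$ with $Hv=0$ and $Bv\neq0$. This is clear in case (N). In case (U), a null vector of $H$ in $\ker W$ forces $\mathbb Ew=e^\top He=0$, so $H=0$ and any $v\notin\ker W$ will do. Now take $L=tBvv^\top$ and let $t\to\infty$.

(c) Jensen's inequality gives $s/(1-s)\le\nu$, with equality only for constant $w$. Cauchy–Schwarz gives $mm^\top\preceq sH$, so $\Sigma\succeq(1-\beta s)H^{-1}$. ∎

The next lemma computes the support function of $\mathcal K$.

**Lemma 5.2 (Water-filling).** Let $\Psi\in L^1(P)$. For $\lambda\ge0$ we have, pointwise,

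$$w\Psi\le\bigl(\sqrt{\Psi_+}-\lambda\bigr)_+^2+\lambda^2u.\tag{3}$$

For $\lambda>0$, equality holds exactly when

$$u=\bigl(\sqrt{\Psi_+}/\lambda-1\bigr)_+.\tag{4}$$

Moreover,

$$\max_{w\in\mathcal W}\mathbb E[w\Psi]=\min_{\lambda\ge0}\Bigl\{\mathbb E\bigl(\sqrt{\Psi_+}-\lambda\bigr)_+^2+\lambda^2\nu\Bigr\}.\tag{5}$$

If $P(\Psi>0)>0$, the maximizer is unique, has the form (4), and satisfies $\mathbb Eu=\nu$.

*Proof.* Consider $\Psi u/(1+u)-\lambda^2u$ for $u\ge0$ and $\lambda>0$. It is strictly decreasing if $\Psi\le0$ and strictly concave if $\Psi>0$. Differentiating gives (3) and (4). For $\lambda=0$, (3) is immediate.

Integrating (3) gives "$\le$" in (5). If $\Psi\le0$ almost surely, both sides vanish. Otherwise the expectation of (4) is continuous in $\lambda$, tends to $\infty$ as $\lambda\to0$, and tends to $0$ as $\lambda\to\infty$. Choose $\lambda$ so that it equals $\nu$. Then (4) attains the bound, and any other maximizer must give equality in (3) almost surely. ∎

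## 6 Optimal noise at a finite ratio

For $a,b\in\mathbb R^k$, $L\in\mathbb R^{k\times k}$ and $\lambda\ge0$, define

$$\Psi=\|Lg\|^2+2\,(b^\top g)(1-a^\top g),\tag{6}$$

$$D_a(L,b,\lambda)=2\operatorname{Tr}(BL^\top)-\mathbb E\bigl(\sqrt{\Psi_+}-\lambda\bigr)_+^2-\lambda^2\nu,\qquad V(a)=\sup_{L,b,\lambda}D_a .$$

Since $(\sqrt{\Psi_+}-\lambda)_+^2=\sup_{u\ge0}(w\Psi-\lambda^2u)$, the function $D_a$ is concave in $(L,b,\lambda^2)$.

**Theorem 6.1 (Optimal noise).** For every $\nu>0$,

$$R^*(\nu)=\min_{a\in\mathbb R^k}\bigl\{V(a)-\beta\,a^\top Wa\bigr\}.\tag{7}$$

Optimal noise distributions exist, and $Q\mapsto H^{-1}m$ maps them bijectively onto the minimizers of (7). For each minimizer $a$, the supremum defining $V(a)$ is attained. Every maximizer $(L,b,\lambda)$ has $\lambda>0$ and gives the corresponding optimal noise as

$$q^*=\frac p\nu\left(\frac{\sqrt{\Psi_+}}{\lambda}-1\right)_+.\tag{8}$$

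*Proof.* We repeatedly use the identity

$$\mathbb E[w\Psi]=\operatorname{Tr}(LHL^\top)+2b^\top(m-Ha).\tag{9}$$

**Step 1 – Existence in the relaxed problem.** The constant $1/\beta$ has finite risk. Take a minimizing sequence $w_j\in\mathcal W$ with weak limit $w$. If $\mathbb Ew<1/\beta$, Lemma 5.1(c) bounds $A(H_j)$, so the limit satisfies $H\succ0$ by Lemma 5.1(b). If $\mathbb Ew=1/\beta$, then $H=F/\beta\succ0$. In both cases $R$ is continuous at the limiting moments, so $w$ minimizes $R$ on $\mathcal W$.

**Step 2 – Every minimizer exhausts the budget.** Let $w$ be any minimizer, with associated $H,m,a$. In a direction $\delta=w'-w$, with $w'\in\mathcal W$, the derivative of $H$ is $\mathbb E[\delta\,gg^\top]$. The derivative of $a$ is $H^{-1}\mathbb E[\delta\,g(1-a^\top g)]$. The derivative of $R$ is therefore $-\mathbb E[\delta\Psi]$, where $\Psi$ is given by (6) with

$$L=BH^{-1},\qquad b=\beta H^{-1}Wa.\tag{10}$$

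Hence $w$ maximizes $w'\mapsto\mathbb E[w'\Psi]$ on $\mathcal W$. By (9), $\mathbb E[w\Psi]=A(H)>0$. Lemma 5.2 now gives (4) and $\mathbb Eu=\nu$. The minimizers on $\mathcal W$ are thus exactly the optimal noise distributions. With the $\lambda$ in (4), we also obtain

$$D_a(L,b,\lambda)=2A(H)-A(H)=A(H).\tag{11}$$

**Step 3 – Duality on the moment body.** By (5) and (9), for any $a$,

$$V(a)=\sup_{L,b}\ \min_{(H,m)\in\mathcal K}\bigl\{2\operatorname{Tr}(BL^\top)-\operatorname{Tr}(LHL^\top)-2b^\top(m-Ha)\bigr\}.$$

The expression is continuous, concave in $(L,b)$ and affine in $(H,m)$, and $\mathcal K$ is compact and convex. Under these conditions Sion's minimax theorem (1958) allows us to exchange the supremum and the minimum. This gives

$$V(a)=\min\{A(H):(H,m)\in\mathcal K,\ m=Ha\},$$

with $\min\emptyset=\infty$. Formula (7) follows. It also follows that $a$ minimizes (7) if and only if $a=H^{-1}m$ for some optimal noise, and that $V(a)=A(H)$ for any such noise. By (11), the supremum is then attained.

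**Step 4 – Recovering the noise.** Let $(L,b,\lambda)$ be any maximizer of $D_a$, and let $w$ be any optimum with $H^{-1}m=a$. By (3), (9) and Lemma 5.1(b),

$$V(a)=D_a(L,b,\lambda)\le2\operatorname{Tr}(BL^\top)-\mathbb E[w\Psi]\le A(H)=V(a).$$

So $L=BH^{-1}$, $\mathbb E[w\Psi]=A(H)>0$, and (3) is an equality almost surely. Because $w<1$, this rules out $\lambda=0$. Equation (8) follows from (4). In particular, $a$ determines $w$. ∎

The density (8) can vanish on a set of positive probability. Requiring full support does not change the infimum, since the moments of $(1-\varepsilon)Q^*+\varepsilon P$ converge to those of $Q^*$ as $\varepsilon\to0$.

### 6.1 Unnormalized models

In the setting for which NCE was designed, the outer minimization disappears.

**Corollary 6.2.** In case (U) the optimal noise is unique, and

$$q^*=\frac p\nu\left(\frac{\|Lg\|}{\lambda}-1\right)_+,$$

where $(L,\lambda)$ is any maximizer of the concave function

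$$D(L,\lambda)=2\operatorname{Tr}(BL^\top)-\mathbb E(\|Lg\|-\lambda)_+^2-\lambda^2\nu,\qquad\lambda\ge0.$$

The optimal risk is $R^*(\nu)=\max D-\beta\,e^\top We$.

*Proof.* We have $m=He$ for every $w$. Hence $a=e$ and $\Psi=\|Lg\|^2$. ∎

Dropping the threshold and replacing $H$ by $F$ in $L=BH^{-1}$ gives the all-noise rule of Chehab et al. The dual formula also shows how much can be gained over $Q=P$.

**Corollary 6.3.** In case (U) with $We=0$, let $r=\|BF^{-1}g\|$, $C=\mathbb Er^2=\operatorname{Tr}(WF^{-1})$ and $\gamma=(\mathbb Er)^2/C\in(0,1]$. Then $R(P,\nu)=C(1+1/\nu)$, while

$$C\Bigl(1+\frac{\gamma}{\nu+1-\gamma}\Bigr)\le R^*(\nu)\le C\Bigl(1+\frac\gamma\nu\Bigr).$$

*Proof.* For $Q=P$ we have $H=F/\beta$, which gives the first claim.

For the lower bound, take $L=tBF^{-1}$ and $\lambda=t\,\mathbb Er/(1+\nu)$, and use $x_+^2\le x^2$. This gives $D\ge2tC-t^2C(1-\gamma/(1+\nu))$. Maximize over $t>0$.

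For the upper bound, put $x=(\|Lg\|-\lambda)_+$. Then

$$\operatorname{Tr}(BL^\top)=\mathbb E[(BF^{-1}g)^\top Lg]\le\mathbb E[r(x+\lambda)].$$

Hence $D\le\mathbb E[2rx-x^2]+2\lambda\mathbb Er-\lambda^2\nu\le C+(\mathbb Er)^2/\nu$. ∎

### 6.2 The optimal noise proportion

If the total number of samples is fixed, the error is proportional to $T(Q,\nu)=(1+\nu)R(Q,\nu)$.

**Theorem 6.4 (At most half noise).** Suppose $R(P,1)>0$. If $\nu\ge1$ and $(Q,\nu)\ne(P,1)$, then some design with ratio at most $1$ has strictly smaller $T$. Consequently, every joint minimizer $(Q^*,\nu^*)$ of $T$ either equals $(P,1)$ or has $\nu^*<1$. In case (U) with $We=0$, every joint minimizer satisfies

$$\nu^*=\bigl(1+\chi^2(Q^*\|P)\bigr)^{-1/2}.\tag{12}$$

*Proof.* For $Q=P$, the cost is a positive multiple of $(1+\nu)^2/\nu$, whose only minimizer is $\nu=1$. So let $Q\ne P$ have finite risk, with $\nu\ge1$.

For $0<t\le1$, replace $w$ by $tw$. This defines a design with $u_t=tw/(1-tw)$ and ratio $\nu_t=\mathbb Eu_t$. The ratio increases continuously from $0$ to $\nu$. For $t<1$ the function $u_t$ is bounded, and

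$$t\nu_t'=\mathbb E[u_t(1+u_t)]=\nu_t(1+\nu_t)+\operatorname{Var}u_t .$$

Both $H$ and $m$ are multiplied by $t$, so $\alpha=a^\top Wa$ is unchanged. Write $A=A(H)$ and $\beta_t=1+1/\nu_t$. The risk is $R_t=A/t-\beta_t\alpha\ge0$. Differentiating $T_t=(1+\nu_t)R_t$ gives

$$
\begin{aligned}
tT_t'&=t\nu_t'\Bigl(R_t+\frac{\beta_t\alpha}{\nu_t}\Bigr)-(1+\nu_t)(R_t+\beta_t\alpha)\\
&=(\nu_t^2-1)R_t+\operatorname{Var}(u_t)\Bigl(R_t+\frac{\beta_t\alpha}{\nu_t}\Bigr).
\end{aligned}
$$

The last term is positive, because $w$ is not constant and $R_t+\beta_t\alpha=A/t>0$.

Let $t_1\le1$ solve $\nu_{t_1}=1$. Then $T_t'>0$ for $t_1\le t<1$. As $t\uparrow t_1$, the term $(\nu_t^2-1)R_t$ tends to zero, while the last term stays bounded away from zero by Fatou's lemma. So $T_t'>0$ on $(t_0,1)$ for some $0<t_0<t_1$. This gives $T_{t_0}<T_1$ and $\nu_{t_0}<1$.

For (12), we have $R=A(H)$, and $\Psi=\|BH^{-1}g\|^2=\lambda^2(1+u)^2$ on $\{u>0\}$. Keep $Q^*$ fixed and replace $\nu$ by $(1+\varepsilon)\nu$. At $\varepsilon=0$ the derivative of $R$ is $-\mathbb E[\Psi u/(1+u)^2]=-\lambda^2\nu$. Stationarity of $T$ therefore gives $R=\lambda^2(1+\nu)$. We also have $R=\mathbb E[w\Psi]=\lambda^2(\nu+\mathbb Eu^2)$. Thus $\mathbb Eu^2=1$, which is (12). ∎

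## 7 From water-filling to atoms: the all-data limit

### 7.1 Bounded scores and the Carathéodory reduction

Suppose $g$ is bounded, and let $S$ be the support of its law. For a probability measure $\mu$ on $S$ with mean $\bar t$ and $M=\int tt^\top d\mu\succ0$, define

$$\mathcal J(\mu)=\operatorname{Tr}\bigl(WM^{-1}(M-\bar t\,\bar t^\top)M^{-1}\bigr),\qquad\mathcal J^*=\inf_\mu\mathcal J(\mu).$$

Like the diffusion objective of Ambrogioni et al., $\mathcal J$ depends only on finitely many linear moments of the measure.

**Theorem 7.1.** Let $g$ be bounded, and let $\mu_\nu$ be the law of $g$ under an optimal noise at ratio $\nu$.

(i) $R^*(\nu)\ge\beta\mathcal J^*$ for all $\nu$, and $\nu R^*(\nu)\to\mathcal J^*$ as $\nu\to0$. The infimum $\mathcal J^*$ may be restricted to measures with at most $k(k+3)/2+1$ atoms.

(ii) In case (U), every weak limit point of $\mu_\nu$ as $\nu\to0$ minimizes $\mathcal J$.

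(iii) In case (N), every such limit point is carried by the zero set of a nonzero polynomial of degree at most two that is nonpositive on $S$. If $k\ge2$, the limit point is not a point mass.

*Proof.* (i) Given a noise of finite risk, let $\tilde\mu$ be the law of $g$ under $wP/s$, where $s=\mathbb Ew$. With $M$ and $\bar t$ computed from $\tilde\mu$, we have $H=sM$ and $a=M^{-1}\bar t$. Since $s\le1/\beta$,

$$R=s^{-1}\operatorname{Tr}(WM^{-1})-\beta\,a^\top Wa\ge\beta\mathcal J(\tilde\mu).\tag{13}$$

Conversely, suppose $\mu$ has a bounded density $\rho$ with respect to the law of $g$. Taking $u=\nu\rho(g)$ gives $\nu R\to\mathcal J(\mu)$. Such measures are weakly dense among probability measures on $S$, which proves the limit.

The pair $(M,\bar t)$ lies in the convex hull of the compact set $\{(tt^\top,t):t\in S\}$, in a space of dimension $d=k(k+3)/2$. By Carathéodory's theorem it is a convex combination of at most $d+1$ points of that set.

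(ii) Here $a=e$ is fixed. Since $\nu R^*\to\mathcal J^*$, (13) forces $\mathcal J(\tilde\mu_\nu)\to\mathcal J^*$. So $\operatorname{Tr}(WM^{-1})$ converges, and its limit is positive because $S$ is bounded. The equality in (13) then gives $\nu/s\to1$. As $u\ge w$, the total variation distance between $\mu_\nu$ and $\tilde\mu_\nu$ is at most $1-s/\nu$. Any limiting $M$ is nonsingular by the argument for Lemma 5.1(b), so continuity of $\mathcal J$ finishes the proof.

(iii) Regard $\Psi-\lambda^2$ as a polynomial in $g$. Divide it by its largest absolute coefficient to obtain $\pi_\nu$. That coefficient is at least $\lambda^2$, because $\Psi$ has no constant term. Along a subsequence, $\pi_\nu\to\pi\ne0$.

Suppose $\pi>0$ at some point of $S$. Then there are $\varepsilon>0$ and a fixed event of positive probability on which eventually $\Psi/\lambda^2\ge1+\varepsilon$. By (8), this contradicts $\mathbb Eu\to0$. So $\pi\le0$ on $S$. Since $\mu_\nu$ is carried by $\{\pi_\nu>0\}$, its limit is carried by $\{\pi=0\}$.

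If $k\ge2$, choose a unit vector $v\perp m$. Then $\Sigma Hv=v$, and Cauchy–Schwarz for the form $\Sigma$ gives

$$1=(v^\top\Sigma Hv)^2\le(v^\top\Sigma v)(v^\top Hv).$$

Also $v^\top Hv=\min_c\mathbb E[w(v^\top g-c)^2]\le\nu\operatorname{Var}_Q(v^\top g)$. Therefore

$$\operatorname{Tr}\operatorname{Cov}(\mu_\nu)\ge\frac{\lambda_{\min}(W)}{\nu R^*(\nu)},$$

and the right side is bounded away from zero by (i). ∎

The conjectures of Chehab et al. require $g$ to be constant under the limiting noise. By (iii), they fail for every normalized model with a bounded score and at least two parameters.

### 7.2 One parameter: the location of the atom

In case (N) with $k=1$, every point mass away from $0$ has $\mathcal J=0$. The location of the atom is therefore decided at a finer scale. We take $W=1$ and no longer require a bounded score.

**Assumption B (Score density).** Case (N) holds with $k=1$, and $g(X)$ has a density $f$. The function $h(t)=t^4f(t)\in[0,\infty]$, with $h(0)=h(\pm\infty)=0$, is upper semicontinuous on $[-\infty,\infty]$. Its maximum $h_{\max}\in(0,\infty]$ equals its supremum over the points where it is finite and continuous.

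Let $\kappa=\frac35(\frac32)^{2/3}\approx0.786$, and read $\infty^{-2/3}$ as $0$.

**Theorem 7.2 (Sharp all-data limit).** Under Assumption B, the following hold as $\nu\to0$.

(i) $\nu^{1/3}R^*(\nu)\to\kappa\,h_{\max}^{-2/3}$.

(ii) Let $Q_\nu$ be any sequence of noises with $\nu^{1/3}R(Q_\nu,\nu)$ bounded. Along a subsequence, the law of $g$ under $Q_\nu$ converges to a point mass at some $c$ with $h(c)>0$, and

$$\liminf\nu^{1/3}R(Q_\nu,\nu)\ge\kappa\,h(c)^{-2/3}.$$

If the $Q_\nu$ are optimal, then $h(c)=h_{\max}$.

(iii) Suppose also that $h$ is finite and continuous and that the $Q_\nu$ are optimal. Put $\eta=c^2\bigl(3\nu/(2h(c))\bigr)^{2/3}$ and $a=m/H$. Along that subsequence, the law of $(ag-1)/\sqrt\eta$ under $Q_\nu$ converges in total variation to the density $\frac34(1-x^2)_+$.

*Proof.* **Step 1 – An exact decomposition.** Put $s=\mathbb Ew$ and $z=ag-1$. We have $\mathbb E[uw]=\nu-s$ and $\mathbb E[wz^2]=s-Ha^2$. Hence

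$$\Delta:=\nu-Ha^2=\mathbb E[uw]+\mathbb E[wz^2],\qquad\nu R=\frac{\Delta-\nu Ha^2}{H}.\tag{14}$$

Note that $a$ minimizes $a'\mapsto\mathbb E[w(a'g-1)^2]$.

**Step 2 – Upper bound.** Let $c$ be a continuity point of $h$ with $0<h(c)<\infty$. The density of $\zeta=g/c-1$ at zero is $d=h(c)/|c|^3$. Take $w=\frac12(\eta-\zeta^2)_+$, with $\eta\to0$ chosen so that $\mathbb Eu=\nu$. Direct integration gives

$$\nu\sim\tfrac23d\eta^{3/2},\qquad\mathbb E[uw]\sim\tfrac4{15}d\eta^{5/2},\qquad\mathbb E[w\zeta^2]\sim\tfrac2{15}d\eta^{5/2},\qquad H\sim c^2\nu .$$

So $\Delta\le(\frac35+o(1))\eta\nu$, and

$$\nu R\le\Delta/H\le(\kappa+o(1))\,(\nu/h(c))^{2/3}.$$

Optimizing over $c$ gives $\limsup\nu^{1/3}R^*(\nu)\le\kappa h_{\max}^{-2/3}$.

**Step 3 – Concentration.** Take a sequence as in (ii). For $0<\delta<1$, (14) gives

$$\nu\,Q_\nu(|z|\le\delta)\ge\mathbb E[w\mathbf 1_{|z|\le\delta}]\ge\nu-\Delta/\delta^2.\tag{15}$$

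We first show that $\Delta/\nu^2\to\infty$. The law of $\log|g|$ has no atoms, so

$$\omega(\delta):=\sup_{a'}P(|a'g-1|\le\delta)\to0\qquad(\delta\to0).$$

Suppose $\Delta\le K\nu^2$ along a subsequence. By (15) and Cauchy–Schwarz,

$$\Delta\ge\mathbb Ew^2\ge(1-o(1))\,\nu^2/\omega(\delta).$$

This is impossible for small $\delta$. Since $0\le\nu Ha^2\le\nu^2$, (14) now gives $\nu R\sim\Delta/H$.

Next, for any $\tau>0$,

$$H\le\tau^2\nu+\int_{|t|>\tau}h(t)\,t^{-2}\,dt,$$

and the integral is $o(1/\tau)$ as $\tau\to\infty$. Taking $\tau=\varepsilon\nu^{-1/3}$ with $\varepsilon$ arbitrarily small shows that $H=o(\nu^{1/3})$. Because $\nu R=O(\nu^{2/3})$, we obtain $\Delta=o(\nu)$. Consequently

$$s\sim\nu,\qquad Ha^2\sim\nu,\qquad a^2/\nu^{2/3}\to\infty,\qquad\nu R\sim a^2\Delta/\nu.\tag{16}$$

By (15), $z\to0$ in $Q_\nu$-probability.

**Step 4 – Lower bound.** Pass to a subsequence with $1/a\to c\in[-\infty,\infty]$. If $h(c)=\infty$, the bound in (ii) is trivial. Otherwise fix a finite $\bar h>h(c)$. The density of $z$ under $P$ is

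$$|a|^3\,\frac{h((1+z)/a)}{(1+z)^4}.$$

By upper semicontinuity, it is eventually at most $d:=|a|^3\bar h$ on some fixed interval $|z|\le\delta$.

For $\eta>0$ and $y=(\eta-z^2)_+$, we have pointwise

$$w^2+wz^2\ge\eta w-\tfrac14y^2+\bigl(w-\tfrac12y\bigr)^2.\tag{17}$$

Choose $\eta=(3s/(2d))^{2/3}$, which tends to zero by (16). Integrating (17) and using $uw\ge w^2$ gives

$$\Delta\ge\eta s-\tfrac4{15}d\eta^{5/2}=\tfrac35\eta s .$$

By (16), $\liminf\nu^{1/3}R\ge\kappa\bar h^{-2/3}$. Let $\bar h\downarrow h(c)$.

Boundedness of $\nu^{1/3}R$ forces $h(c)>0$, so $c$ is finite and nonzero. Then $g=(1+z)/a\to c$ in $Q_\nu$-probability. By Step 2, this argument applies to every sequence of optimal noises. Comparing the two bounds proves (i) and completes (ii).

**Step 5 – The profile.** Now take $\eta$ as in (iii). On $|z|\le\sqrt\eta$, the density of $z$ converges uniformly to $h(c)/|c|^3$. Therefore

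$$\tfrac12\mathbb Ey\sim\nu,\qquad\tfrac14\mathbb Ey^2\sim\tfrac25\eta\nu,\qquad P(y>0)=O(\sqrt\eta).$$

By (i) and (16), $\Delta\sim\frac35\eta\nu$. Integrating (17) gives $\mathbb E(w-y/2)^2=o(\eta\nu)$. Since $\eta^{3/2}=O(\nu)$ and $u\ge w$, Cauchy–Schwarz gives $\mathbb E(y/2-u)_+=o(\nu)$. Both $u$ and $y/2$ have mean $(1+o(1))\nu$, so $\mathbb E|u-y/2|=o(\nu)$. Rescaling $z$ by $\sqrt\eta$ proves (iii). ∎

## 8 Examples

The first two examples are models for which Chehab et al. (2022) evaluate their conjecture explicitly.

**Gaussian mean.** For $\mathcal N(\theta,1)$ at $\theta^\star=0$, we have $g=x$ and $h(t)=t^4e^{-t^2/2}/\sqrt{2\pi}$. Every limit point of the optimal noise is $\delta_2$ or $\delta_{-2}$, and

$$\nu^{1/3}R^*(\nu)\to\kappa\Bigl(\frac{e^2\sqrt{2\pi}}{16}\Bigr)^{2/3}\approx0.867 .$$

With one parameter the squared and Kullback–Leibler risks are proportional, so the same limit points hold for both. Conjecture 1 predicts $\pm\sqrt2$ and Conjecture 2 predicts $\pm1$. By Theorem 7.2(ii), noise concentrating at these points is asymptotically worse than optimal by factors of at least $(4/e)^{2/3}\approx1.29$ and $16^{2/3}/e\approx2.34$, respectively. Both conjectures are false.

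**Gaussian variance.** For $\mathcal N(0,\theta)$ at $\theta^\star=1$, we have $g=(x^2-1)/2$. Its density diverges as $t\downarrow-1/2$ and is continuous elsewhere. Assumption B holds with $f(-1/2)=\infty$. The optimal noise converges to $\delta_0$, and $R^*(\nu)=o(\nu^{-1/3})$. Conjecture 1 predicts $\pm\sqrt5$, where $g=2$ and $h$ is finite. Noise concentrating there is worse than optimal by an unbounded factor.

**Gaussian mean with a free normalizing constant.** Take $g=(1,x)$ and $W=\operatorname{diag}(0,1)$. Uniqueness makes the optimal noise symmetric, so $H$ is diagonal. Corollary 6.2 then gives, for every $\nu$,

$$q^*(x)\propto p(x)\,(|x|-\tau)_+,\qquad\mathbb E(|x|-\tau)_+=\nu\tau,\qquad R^*(\nu)=\frac1{P(|x|>\tau)} .$$

The cost $(1+\nu)R^*(\nu)$ diverges as $\nu\to0$ and as $\nu\to\infty$. By (12), its minimizer solves $\mathbb E(|x|-\tau)_+^2=\tau^2$. This gives $\tau\approx0.59$, a noise share of about $37\%$, and $T\approx2.85$, compared with $4$ for $(P,1)$.

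As $\nu\to0$, the optimal noise escapes to infinity. The minimizing measures of Theorem 7.1(ii) therefore need not exist for unbounded scores.

**Independent parameters.** Let $p_\theta(i)=e^{\theta_i}$ on a finite alphabet. Then $H$ is diagonal, and

$$\operatorname{Tr}(WH^{-1})=\sum_iW_{ii}\Bigl(\frac1{p_i}+\frac1{\nu q_i}\Bigr).$$

Hence $q_i^*\propto\sqrt{W_{ii}}$ at every ratio. For the Kullback–Leibler error of the normalized fit, this is $q_i^*\propto\sqrt{p_i(1-p_i)}$. It is the NCE analogue of the square-root schedule that Ambrogioni et al. obtain for decoupled noise levels.

## 9 Discussion

Once the noise is encoded by the Bayes classifier, its optimization becomes a problem on a finite-dimensional convex body. Linear functionals on that body are maximized by water-filling, and this determines the optimal noise at every ratio. Scaling the body toward the origin shows that a majority of noise samples is never optimal. In the all-data limit with bounded scores, the curvature of the budget disappears to first order, leaving a moment problem of the kind that arises in diffusion scheduling.

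**Limitations.** The results concern the asymptotic covariance of a well-specified model, with $n\to\infty$ taken before $\nu\to0$. As in the earlier work, the optimal noise depends on the true parameter and may be hard to sample. We have not analyzed the use of a pilot estimate. For normalized models, the outer minimization in (7) is $k$-dimensional but need not be convex. Convergence in Theorem 7.2 is slow, so numerical optima at moderate $\nu$ can look different from the limit.

**Open problems.** Theorem 6.1 covers unbounded scores in any dimension, but we have no general description of their all-data limit when $k\ge2$. It would also be useful to know when a two-stage procedure attains $R^*(\nu)$ at reasonable sampling cost. Ranking losses such as InfoNCE couple several noise samples in each term, so the change of variables used here does not make their moments linear.
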